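# Stalling of a bundle method in the optimal control of stochastic and deterministic obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hertlein, Rauls, M. Ulbrich and S. Ulbrich proved a conditional convergence theorem for a bundle method designed for obstacle control. We show that stationarity cannot be guaranteed without such a condition, even for obstacle problems. We use the method with exact data, subgradients at the trial iterates, no curvature term and the $H^{-1}$ proximal norm. For every choice of its parameters, we construct a tracking problem on a three-dimensional cube with five equally likely $C^\infty$ obstacles and an unconstrained $L^2$ control. If the control cost is small, the method started at zero makes null steps forever, although zero is not even weakly stationary. This holds for every admissible model that contains the newest cut, including the full model. A deterministic example with an upper semicontinuous obstacle and a symmetry constraint follows. The exponent $-1$ is sharp: with the $H^{-s}$ proximal norm, $0<s<1$, all limits of the method are weakly stationary for every tracking problem for the Laplacian with finitely many equally likely scenarios.

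**Mathematics Subject Classification (2020).** Primary 49J40, 49J52, 65K05; Secondary 31B15, 90C56.

**Keywords.** Bundle method, obstacle problem, stochastic obstacle problem, counterexample, capacity, mesh dependence.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain and let $H:=H_0^1(\Omega)$ carry the inner product $(v,w)_H=\int_\Omega\nabla v\cdot\nabla w\,dx$. Norms and inner products without a subscript are those of $L^2(\Omega)$. Let $\psi_1,\dots,\psi_m$ be quasi upper semicontinuous obstacles such that the sets $K_i:=\{y\in H:y\ge\psi_i\text{ q.e.}\}$ are nonempty. For $u\in H^{-1}(\Omega)$, denote by $S_i(u)$ the solution of

$$\text{Find }y\in K_i,\quad\langle-\Delta y-u,z-y\rangle\ge0\quad\text{for all }z\in K_i.\tag{VI}$$

Given $y_i^d\in L^2(\Omega)$, $\alpha>0$ and a nonempty closed convex set $U_{\rm ad}\subset L^2(\Omega)$, we study

$$\min_{u\in U_{\rm ad}}J(u):=p(u)+\tfrac\alpha2\|u\|^2,\qquad p:=\frac1m\sum_{i=1}^mp_i,\quad p_i(u):=\tfrac12\|S_i(u)-y_i^d\|^2.\tag{P}$$

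For $m=1$ this is the deterministic obstacle control problem. For $m>1$ it is the stochastic problem with $m$ equally likely scenarios.

Let $I_i(u):=\{S_i(u)>\psi_i\}$ be the inactive set. By [14] and [6, Thm. 5.8], the solution of

$$\text{Find }q_i\in H_0^1(I_i(u)),\quad(q_i,z)_H=(S_i(u)-y_i^d,z)\quad\text{for all }z\in H_0^1(I_i(u))\tag{1.1}$$

belongs to the Clarke subdifferential $\partial_Cp_i(u)\subset H$. We set

$$g(u):=\frac1m\sum_iq_i\ \in\ G(u):=\frac1m\sum_i\partial_Cp_i(u).$$

As in [6], a point $\bar u\in U_{\rm ad}$ is *weakly stationary* if some $q\in G(\bar u)$ satisfies $(q+\alpha\bar u,u-\bar u)\ge0$ for all $u\in U_{\rm ad}$. Clarke stationary points have this property.

Building on [7, 12], Hertlein, Rauls, M. Ulbrich and S. Ulbrich [6] proposed a bundle method for such problems. Their Theorem 2.6 bounds the stationarity residual of a limit by a measure of the quality of the cuts computed during the run. With exact data, the bound is zero if $p$ is approximately convex at the limit. It is also zero if suitable Lebourg mean value points can be located [6, Rem. 2.7]. The theory in [5] likewise requires sufficiently steep linearizations. In finite dimensions, a variant with additional cuts converges for lower-$C^1$ and upper-$C^1$ functions [4]. These results leave open whether evaluating (1.1) at the trial iterates suffices for (P).

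There are reasons to expect that it does. The operators $S_i$ are pointwise convex and Newton differentiable on $L^2(\Omega)$, see [1]. For bounded obstacles, expanding $p_i$ in the nonnegative function $S_i(u)-\psi_i$ shows that $p$ is a difference of convex functions. Structure of this kind makes other descent methods work [9, 10].

We prove that the answer is negative. In Theorem 2.1, the method never leaves a nonstationary starting point of a three-dimensional stochastic problem with smooth data and no control constraints. If the controls in this problem are discretized, the number of null steps tends to infinity under refinement (Corollary 2.2). A different kind of mesh dependence, for active set methods, is studied in [13]. Theorem 2.3 gives a deterministic example with a symmetry constraint and a discontinuous obstacle. Theorem 2.4 shows that the failure disappears when the proximal norm of $H^{-1}$ is replaced by that of $H^{-s}$ for any $0<s<1$.

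The obstacles have peaks on an infinite sequence of clouds of small balls. All clouds have about the same capacity. Contact on one cloud produces dips in the next search direction, and these dips reach the next cloud but no later one. Between two such contacts, auxiliary balls make the objective increase at the trial iterates while returning cuts that never become active. Balls of critical capacity go back to Cioranescu and Murat [2], and the associated homogenization effect underlies the generalized differentials in [15]. Letting each oracle answer reveal only the next direction is a classical device for lower bounds [11]. Here the maximum principle has to enforce it for fixed smooth obstacles.

Section 2 describes the method and states the results. Section 3 provides two lemmas on the obstacle problem. The example is constructed in Section 4 and analyzed in Section 5. Sections 6 and 7 treat the deterministic problem and stronger proximal norms.

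## 2. The bundle method

### 2.1. Cutting planes and proximity control

We use [6, Algorithm 1] with exact function values and subproblem solutions, curvature operator zero, and the subgradients $g$ evaluated at the serious and trial iterates.

Let $Z$ be a Hilbert space with $L^2(\Omega)\hookrightarrow Z\hookrightarrow H^{-1}(\Omega)$, the first embedding being compact. The choice in [6] is $Z=H^{-1}(\Omega)$. We give this space the norm $\|\mathcal Pu\|_H$, where $\mathcal P:=(-\Delta)^{-1}:H^{-1}(\Omega)\to H$.

Fix $0<\gamma<\tilde\gamma<1$, $c>0$ and $0<\tau_{\min}\le T$. At a serious iterate $u$, the *downshifted tangent* at $v$ is

$$\ell^v:=p(u)+(g(v),\cdot-u)-\big[p(u)-p(v)+(g(v),v-u)\big]_+-c\|v-u\|_Z^2.\tag{2.1}$$

Note that $\ell^v(v)\le p(v)$. The inner loop starts with the model $\phi=\ell^u$ and some $\tau\in[\tau_{\min},T]$. It repeats the following steps, in which $\Phi:=\phi+\frac\alpha2\|\cdot\|^2$.

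1. Let the *trial iterate* $v$ minimize $\Phi+\frac\tau2\|\cdot-u\|_Z^2$ over $U_{\rm ad}$. Stop if $v=u$.
2. Put $\operatorname{pred}:=J(u)-\Phi(v)$. If $\rho:=(J(u)-J(v))/\operatorname{pred}\ge\gamma$, then $v$ is the next serious iterate and the inner loop ends. Otherwise the step is a *null step*.
3. Choose a new model $\phi^+$ with $\phi^+\ge\max\{\ell^u,\ell^v,\ell^*\}$. It has to be a maximum of finitely many convex combinations of the tangents (2.1) at points evaluated so far.
4. Double $\tau$ if $\tilde\rho:=(J(u)-\Phi^+(v))/\operatorname{pred}\ge\tilde\gamma$, and keep it otherwise. Replace $\phi$ by $\phi^+$.

The *aggregate plane* $\ell^*$ is a convex combination of the planes of $\phi$ that are active at $v$, chosen so that $v$ also solves the subproblem with $\ell^*$ in place of $\phi$. The requirement $\phi^+\ge\ell^v$ is an addition to [6, Assumption 2.3]. It rules out failures caused merely by ignoring the newest cut.

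### 2.2. Main results

**Theorem 2.1.** *Let $\Omega=(-4,4)^3$, $m\ge5$, $U_{\rm ad}=L^2(\Omega)$ and $Z=H^{-1}(\Omega)$. For all $0<\gamma<\tilde\gamma<1$, $c>0$ and $\tau_1>0$, there are obstacles $\psi_i\in C^\infty(\overline\Omega)$ that are negative on $\partial\Omega$, desired states $y_i^d\in C_c^\infty(\Omega)$ and $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$.*

1. *Every $q\in G(0)$ satisfies $\|q\|_H\ge1$. In particular, $0$ is not weakly stationary.*
2. *Every run started with $u=0$ and $\tau=\tau_1$ consists of infinitely many null steps.*

**Corollary 2.2.** *Fix such a problem, and let $U_h\subset L^2(\Omega)$ be finite-dimensional subspaces with $\operatorname{dist}(u,U_h)\to0$ as $h\to0$ for every $u\in L^2(\Omega)$. Apply the method with $U_{\rm ad}=U_h$, exact states and the same initialization. For every $n$, the first $n$ steps are null steps if $h$ is sufficiently small.*

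**Theorem 2.3.** *Let $m=1$, let the domain be $\Omega'=(-8,8)^3$, let $Z=H^{-1}(\Omega')$, and let $U_{\rm ad}$ consist of the functions in $L^2(\Omega')$ that are odd in each variable. For all parameters as in Theorem 2.1, there are a bounded upper semicontinuous obstacle and a bounded desired state with the following property. For all sufficiently small $\alpha>0$, the point $0$ is not weakly stationary, and every run started with $u=0$ and $\tau=\tau_1$ consists of infinitely many null steps.*

**Theorem 2.4.** *Consider any problem* (P), *and assume that $Z\hookrightarrow H^{-1}(\Omega)$ is also compact. If there are finitely many serious iterates, the last one is weakly stationary. Otherwise they are bounded in $L^2(\Omega)$ and all their weak accumulation points are weakly stationary.*

**Remark 2.5.**

1. Theorem 2.4 covers $\|u\|_Z^2=((-\Delta)^{-s}u,u)$ for $0<s<1$. By Theorem 2.1, its conclusion is false for $s=1$.
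2. The examples depend on $\gamma$, $c$ and $\tau_1$, and concern one starting point. We do not decide whether stalling occurs for $d=2$, or for $m=1$ without control constraints.

## 3. Properties of the obstacle problem

### 3.1. Contact on many small balls

Let $\Omega=(-4,4)^3$ and $Q:=[-3,3]^3$. The Green function of $\Omega$ lies between $0$ and $(4\pi|x-x'|)^{-1}$. On $Q\times Q$, it differs from the latter by a bounded function.

We recall some standard facts, see [16]. Let $\psi\in C^\infty(\overline\Omega)$ be nonpositive, and negative on $\partial\Omega$. Let $u\in L^2(\Omega)$ and $z:=\mathcal Pu$. Then $z$ and the solution $y$ of (VI) belong to $H^2(\Omega)\subset C(\overline\Omega)$, and

$$y=z+\mathcal P\lambda,\qquad0\le\mathcal P\lambda\le\max(\psi-z)_+\le\|z\|_\infty,\qquad\|y\|_H\le\|z\|_H.\tag{3.1}$$

Here $\lambda\ge0$ is concentrated on the compact active set $A:=\{y=\psi\}\subset\{z\le\psi\}$.

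Let $w=\mathcal P\nu$ be the capacitary potential of $A$. Thus $\nu\ge0$ is supported in $A$, $0\le w\le1$, $w=1$ q.e. on $A$, and $\|w\|_H^2=\nu(\Omega)$. If $f\in C_c^\infty(\Omega)$ equals a constant $\sigma$ on $A$, its $H$-orthogonal projection onto $H_0^1(\Omega\setminus A)$ is

$$\Pi_Af=f-\sigma w.\tag{3.2}$$

For a closed ball $B$ with center $x_B$ and radius $r_B$, let $\hat B$ be the concentric closed ball of radius $(1+\varepsilon)r_B$.

**Lemma 3.1.** *Let $C_0\ge1$, $t>0$, and let $\varepsilon>0$ be small in terms of $C_0$. Let $\mathcal B$ be a finite family of balls with $\hat B\subset Q$ and*

$$r_B\le\varepsilon,\qquad\sum_{B'\in\mathcal B\setminus\{B\}}\frac{r_{B'}}{|x_B-x_{B'}|}\le\varepsilon\qquad(B\in\mathcal B).\tag{3.3}$$

*Assume that $\psi<z$ outside $\bigcup\hat B$. Assume also that there are $\mu_B\in[t/C_0,C_0t]$ with $\psi-z\ge\mu_B-C_0\varepsilon t$ on $B$ and $\psi-z\le\mu_B+C_0\varepsilon t$ on $\hat B$. Then, with constants depending only on $C_0$,*

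$$\nu(\hat B)=4\pi r_B(1+O(\varepsilon)),\qquad\lambda(\hat B)=4\pi r_B\mu_B(1+O(\varepsilon)).$$

*Proof.* By (3.3), distinct balls $\hat B,\hat B'$ have distance at least $|x_B-x_{B'}|/2$. Let $\nu_B,\lambda_B$ be the restrictions of $\nu,\lambda$ to $\hat B$.

By Newton's theorem, the Green potential of a nonnegative measure of mass $M$ on $\hat B$ has mean value $M(1+O(\varepsilon))/(4\pi r_B)$ over $\partial B$. Since $\mathcal P\nu\le1$ and $\mathcal P\lambda=O(t)$, we obtain

$$\nu(\hat B)\le4\pi r_B(1+O(\varepsilon)),\qquad\lambda(\hat B)=O(r_Bt).$$

Hence (3.3) gives $\mathcal P(\nu-\nu_B)=O(\varepsilon)$ and $\mathcal P(\lambda-\lambda_B)=O(\varepsilon t)$ on $\hat B$. Averaging $\mathcal P\lambda\ge\psi-z$ over $\partial B$ now yields

$$\lambda(\hat B)\ge4\pi r_B\mu_B(1-O(\varepsilon)).$$

On $A$ we have $\mathcal P\nu=1$ q.e. and $\mathcal P\lambda=\psi-z$. Therefore

$$(1-O(\varepsilon))\lambda(\hat B)\le\int\mathcal P\nu_B\,d\lambda_B=\int\mathcal P\lambda_B\,d\nu_B\le(1+O(\varepsilon))\mu_B\nu(\hat B).$$

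The three displayed estimates imply the claim. □

### 3.2. Directions supported in the inactive set

The next lemma holds on any bounded domain.

**Lemma 3.2.** *Let $S$ be the solution operator for an obstacle $\psi$, and let $\eta\in C_c^\infty(\Omega)$. Suppose that, near $\operatorname{supp}\eta$, the obstacle is smooth and $S(0)-\psi$ is bounded below by a positive constant. Then every Clarke subgradient $q$ of $\frac12\|S(\cdot)-y^d\|^2$ at $0\in H^{-1}(\Omega)$ satisfies $(q,\eta)_H=(S(0)-y^d,\eta)$.*

*Proof.* Let $u\to0$ in $H^{-1}(\Omega)$ and $s\to0$ in $\mathbb R$. Put $y=S(u)$ and $y'=S(u-s\Delta\eta)$, with multipliers $\lambda$ and $\lambda'$. Choose $M>0$ with $|\eta|\le M(S(0)-\psi)$.

Let $\tilde\eta$ be the truncation of $\eta$ at the levels $\pm M\min\{y-\psi,y'-\psi\}$. Lattice operations are continuous in $H^1$, so $\tilde\eta\to\eta$ in $H$. The functions $y\pm\tilde\eta/M$ and $y'\pm\tilde\eta/M$ are feasible, so $\lambda$ and $\lambda'$ annihilate $\tilde\eta$. Moreover, $\langle\lambda'-\lambda,y'-y\rangle\le0$.

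For $r:=y'-y-s\eta=\mathcal P(\lambda'-\lambda)$, it follows that

$$\|r\|_H^2\le-s\langle\lambda'-\lambda,\eta-\tilde\eta\rangle\le|s|\,\|r\|_H\|\eta-\tilde\eta\|_H.$$

Thus $\|r\|_H=o(|s|)$. The Clarke derivatives in the directions $\mp\Delta\eta$ therefore equal $\pm(S(0)-y^d,\eta)$. □

## 4. Construction of the example

In Sections 4 and 5, the letter $C$ and the constants in $O(\cdot)$ are absolute, and $\varepsilon>0$ is a sufficiently small absolute constant. We set

$$\theta:=0.95,\qquad a_3:=1/2000,\qquad a_4:=1/25.$$

### 4.1. A branching sequence of clouds

For $n\ge1$, let

$$s_n:=\varepsilon2^{-n},\qquad M_n:=\lceil\varepsilon^{-1}(4/3)^n\rceil,\qquad L_n:=M_ns_n.$$

Then $(2/3)^n\le L_n\le(1+\varepsilon)(2/3)^n$. For $\varepsilon\le1/8$, this gives

$$\sum_{i\ge1}L_{n+2i}\le0.9L_n.\tag{4.1}$$

Let $\mathbf d_n$ be the unit vector $\mathbf e_1$ for odd $n$ and $\mathbf e_2$ for even $n$. For $2\le j\le M_n$, define the *cloud* $X_{n,j}$ of *generation* $n$, and the compact limit set $\Lambda$, by

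$$X_{n,j}:=\Big\{\sum_{i<n}\kappa_iL_i\mathbf d_i+\kappa_njs_n\mathbf d_n:\kappa\in\{\pm1\}^n\Big\},\qquad\Lambda:=\Big\{\sum_{i\ge1}\kappa_iL_i\mathbf d_i:\kappa_i=\pm1\Big\}.$$

All these sets lie in $[-3/2,3/2]^2\times\{0\}$. Enumerate the clouds lexicographically as $X_1,X_2,\dots$. Let $n(k)$ be the generation of $X_k$, and put

$$\delta_k:=s_{n(k)},\qquad V_k(x):=\sum_{\xi\in X_k}\frac{\delta_k}{|x-\xi|}.$$

Each cloud has total weight $\delta_k\#X_k=\varepsilon$. Since $M_n$ grows geometrically, $\delta_k^{-1}$ grows at most polynomially in $k$.

**Lemma 4.1.** *Let $k\ge1$ and $\xi\in X_k$.*

1. *If $k\ge2$, then $1\le V_{k-1}(\xi)\le1.21$. For $1\le l\le k-2$, we have $V_l(\xi)\le0.72$.*
2. *For $i=3,4$, there is $\xi^{(i)}\in\xi+[1,2]\delta_k\mathbf e_3$ with $V_k(\xi^{(i)})=\theta+a_i$ and $V_l(\xi^{(i)})\le0.91$ for all $l\ne k$.*
3. *We have $\sum_{\xi'\in X_k\setminus\{\xi\}}\delta_k/|\xi-\xi'|\le0.26$. If $\operatorname{dist}(x,X_k)\ge3\delta_k$, then $V_k(x)\le0.9$.*
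4. *We have $10\delta_k\le\operatorname{dist}(\xi,\Lambda)\le4(2/3)^{n(k)}$.*

*Proof.* Consider two points of generations $n_*\le n^*$, where $n^*=\infty$ stands for $\Lambda$. Comparing one coordinate and using (4.1) gives two estimates.

- If their signs first differ at an index $i\le n_*$ with $i<n^*$, their distance is at least $0.1L_i$.
- If their first $n_*$ signs agree and $n^*\ge n_*+2$, their distance is at least $0.1L_{n_*+1}$.

This proves the lower bound in part 4. The upper bound follows from $\sum_{i\ge n}L_i\le4(2/3)^n$.

Now let $X_k=X_{n,j}$ and $X_l=X_{n',j'}$, and evaluate $V_l$ at $\xi+rs_n\mathbf e_3$. For each $i$, the points of $X_l$ covered by the first case have total weight $s_i$. Together they contribute at most $\sum_i10/M_i\le30\varepsilon$. Those covered by the second case have total weight $s_{n_*}$ and contribute at most $20\varepsilon$. The remaining points contribute exactly

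$$\begin{cases}((j-j')^2+r^2)^{-1/2}+((j+j')^2+r^2)^{-1/2},&n'=n,\\ 2\,(4(M_{n-1}-j')^2+j^2+r^2)^{-1/2},&n'=n-1,\\ ((M_n-j)^2+j'^2/4+r^2)^{-1/2},&n'=n+1,\\ 0,&\text{otherwise.}\end{cases}$$

For $r=0$, this lies in $[1,1.2]$ if $l=k-1$ and is at most $2^{-1/2}$ if $l\le k-2$. Part 1 follows.

For $r\ge1$ and $l\ne k$, it is at most $2^{-1/2}+26^{-1/2}<0.904$. For $l=k$, it exceeds $1$ at $r=1$ and is below $0.73$ at $r=2$. The intermediate value theorem gives part 2.

For $l=k$ and $r=0$, omitting $\xi$ leaves at most $1/4+50\varepsilon$. Finally, if $\xi$ is a point of $X_k$ nearest to $x$, then $|x-\xi'|\ge|\xi-\xi'|/2$ for all $\xi'\in X_k$. So $V_k(x)\le1/3+0.52$ when $|x-\xi|\ge3\delta_k$. □

In particular, distinct points of $X_l$ and $X_k$, $l\le k$, have distance at least $\delta_l/2$.

### 4.2. Desired states and obstacles

We use integers $N,N_0\ge1$ and positive numbers $\beta,W,\sigma$. They are chosen in the order

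$$N,\quad\beta,\quad N_0,\quad W,\quad\sigma,$$

each sufficiently large in terms of its predecessors and $\varepsilon,\gamma,c,\tau_1$. The number $\alpha_0$ is chosen last. Put

$$N_k:=N\ \ (k\ge1),\qquad t_0:=1/\tau_1,\qquad t_{k+1}:=2^{-N_k}t_k,\qquad W_j:=W\varepsilon^{-j}.$$

Fix the following nonnegative functions, independently of all parameters. The first three are at most $1$.

- $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $Q$.
- $\chi_1\in C_c^\infty(B(0,1/4))$ with $\chi_1=1$ on $B(0,1/8)$.
- $\eta\in C_c^\infty(B(-2\mathbf e_3,1/2))$ with $\eta=1$ on $B(-2\mathbf e_3,1/4)$.
- $\zeta\in C_c^\infty(B(2\mathbf e_3,1/2))$ with $\|\zeta\|_H=1$.

Define

$$\chi_*:=\sum_{\xi\in X_1}\chi_1\Big(\frac{\cdot-\xi}{\delta_1}\Big),\qquad b:=\theta\chi+\zeta-(1+\theta)\eta-\chi_*,\qquad h_0:=b+\beta\zeta,$$

and $K:=\|h_0\|_\infty+4/\varepsilon$. Note that $\|b\|_\infty+\|b\|_H\le C$. The weights

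$$\sigma_1:=1/\varepsilon,\qquad\sigma_2:=-2/\varepsilon,\qquad\sigma_3:=\sigma+1/\varepsilon,\qquad\sigma_4:=-\sigma$$

sum to zero. The desired states are $y_i^d:=m\Delta f_i$, where

$$f_1:=\sigma_1\chi+\beta\zeta,\qquad f_i:=\sigma_i\chi\ \ (i=2,3,4),\qquad f_5:=-h_0,\qquad f_i:=0\ \ (i>5).$$

Thus $\sum_if_i=-b$.

Next we assign closed balls $B$ with *depths* $D_B>0$ to the first four scenarios.

In scenarios 1 and 2, the *relay balls* of cloud $k\ge1$ have centers $\xi\in X_k$ and radius $\varepsilon\delta_k$. Their depth is $0.03t_k$ in scenario 1 and $0.01t_k$ in scenario 2.

For $i=3,4$, set $a_{k,i}:=a_i$ if $k\ge1$. We add $X_0:=\{-2\mathbf e_3\}$, $\delta_0:=\varepsilon$, $a_{0,i}:=1$, and $\xi^{(i)}:=\xi$ for $\xi\in X_0$. The *side balls* of stage $k\ge0$ and index $j\in\{1,\dots,N_k\}$ in scenario $i$ have centers $\xi^{(i)}+(j\varepsilon\delta_k/N_k)\mathbf e_1$, $\xi\in X_k$. Their radii and depths are

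$$\begin{aligned}i=3:&\quad r_B=\frac{W_j\delta_k}{4\pi\varepsilon a_{k,3}|\sigma_3|},&D_B&=0.6\,a_{k,3}2^jt_{k+1},\\ i=4:&\quad r_B=\frac{2W_j\delta_k}{4\pi\varepsilon a_{k,4}|\sigma_4|},&D_B&=0.9\,a_{k,4}2^jt_{k+1}.\end{aligned}\tag{4.2}$$

The relay balls of one cloud satisfy (3.3), by Lemma 4.1(3). For large $\sigma$, the side balls of one stage and scenario satisfy (3.3) and $r_B\le\varepsilon\delta_k$, uniformly in $k$. Indeed, centers belonging to the same $\xi$ have distance at least $\varepsilon\delta_k/N_k$, and Lemma 4.1(3) controls the other terms. Within each scenario, all enlarged balls $\hat B$ are disjoint and lie in $Q\setminus\operatorname{supp}\zeta$.

The compact sets

$$\Gamma:=\Lambda\cup\overline B(2\mathbf e_3,1/2),\qquad E:=(\overline\Omega\setminus\operatorname{int}Q)\cup\operatorname{supp}\eta\cup\operatorname{supp}\chi_*$$

are disjoint. Choose a smooth $\Psi_0\ge0$ that has zero set $\Gamma$, vanishes there to infinite order, and exceeds $Kt_0$ on $E$. Let

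$$\Psi:=\Psi_0+\frac4\varepsilon\sum_{k\ge1}t_k\sum_{\xi\in X_k}\chi_1\Big(\frac{\cdot-\xi}{24\delta_k}\Big).$$

Take $\chi_2\in C_c^\infty(B(0,1+\varepsilon))$ with $0\le\chi_2\le1$ and $\chi_2=1$ on the unit ball. The obstacles are

$$\psi_i:=-\Psi+\sum_B\chi_2\Big(\frac{\cdot-x_B}{r_B}\Big)(\Psi-D_B)\quad(i\le4),\qquad\psi_i:=-1-Kt_0\quad(i\ge5),$$

where the sum runs over the balls of scenario $i$.

**Lemma 4.2.** *The obstacles belong to $C^\infty(\overline\Omega)$. For $i\le4$, we have $\psi_i=-D_B$ on $B$, $\psi_i\le-D_B$ on $\hat B$, and $\psi_i=-\Psi$ outside the enlarged balls. Moreover, $g(0)=-h_0$, and Theorem 2.1(1) holds.*

*Proof.* The series for $\Psi$ converges with all derivatives, because $t_k$ decays geometrically and $\delta_k^{-1}$ grows polynomially. By Lemma 4.1(4), each summand vanishes near $\Gamma$. So $\Psi$ vanishes to infinite order on $\Gamma$.

On the balls of generation $n$, every derivative of $\Psi-D_B$ is therefore smaller than any power of $2^{-n}$ as $n\to\infty$. The number of these balls and their inverse radii grow only exponentially in $n$. Hence the series for $\psi_i$ also converges with all derivatives.

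The stated values of $\psi_i$ follow from $\Psi\ge D_B$ on $\hat B$. In particular, $S_i(0)=0$, with active set $\Gamma$ for $i\le4$ and empty active set for $i\ge5$. Since $\operatorname{supp}\zeta\subset\Gamma$, equation (1.1) gives

$$g(0)=\Pi_\Gamma(f_1+\dots+f_4)+f_5=\Pi_\Gamma(\beta\zeta)-h_0=-h_0.$$

By Lemma 3.2, every $q\in G(0)$ satisfies

$$(q,\eta)_H=-(b,\eta)_H=(1+\theta)\|\eta\|_H^2.\tag{4.3}$$

Finally, $\|\eta\|_H^2\ge\pi$, which is the Newtonian capacity of a ball of radius $1/4$. Thus $\|q\|_H\ge1$. □

## 5. The iterates of the bundle method

We represent a control $v$ by its potential $z=\mathcal Pv$, so that $(q,v)=(q,z)_H$. We subtract $p(0)$ from the objective and from all planes. Write $F(z):=p(v)-p(0)$, and let $\ell^z$ be the resulting tangent (2.1) for the serious iterate $u=0$.

Let $R_s:=(1-s\Delta)^{-1}$ with Dirichlet boundary conditions. This operator preserves order and is a contraction in $H$ and in $L^\infty(\Omega)$. For the single plane $-(h,\cdot)_H-e$ and $\tau=1/t$, the optimality condition of the subproblem is $\alpha v+z/t=h$. Hence

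$$z=tR_{\alpha t}h,\qquad\operatorname{pred}=e+\|z\|_H^2/t+\tfrac\alpha2\|v\|^2.\tag{5.1}$$

Since $t_k/\delta_k^2$ is bounded, we can choose $\alpha_0>0$ with

$$\sqrt{\alpha_0t_k}\le\varepsilon\delta_k\ \ (k\ge1),\qquad\alpha_0t_0\big(\|\Delta b\|_\infty+\|\Delta h_0\|_\infty+\|\Delta h_0\|_H\big)\le\varepsilon.\tag{5.2}$$

From now on, $0<\alpha\le\alpha_0$.

### 5.1. Leading planes and trial potentials

**Definition 5.1.** The *leading plane of stage* $0$ is $\ell_0:=-(h_0,\cdot)_H$, and $e_0:=0$. A *leading plane of stage* $k\ge1$ is a function $\ell_k=-(h_k,\cdot)_H-e_k$ with

$$h_k=b+\frac{\mathcal P\nu_{k,1}-2\mathcal P\nu_{k,2}}\varepsilon+\omega_k,\qquad\|\omega_k\|_\infty+\|\omega_k\|_H\le\varepsilon,\qquad\frac{\varepsilon t_k}{10}\le e_k\le\varepsilon t_k.$$

Here $\mathcal P\nu_{k,i}$ is the capacitary potential of a compact subset of the enlarged relay balls of cloud $k$. On each of these balls we require $|\nu_{k,i}(\hat B)/(4\pi\varepsilon\delta_k)-1|\le\sqrt\varepsilon$.

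For $t_{k+1}\le t\le t_k$, a *$(k,t)$-potential* is a function $z\in H\cap H^2(\Omega)$ such that, for some leading plane of stage $k$,

$$\|z-tR_{\alpha t}h_k\|_\infty+\|z-tR_{\alpha t}h_k\|_H\le\varepsilon t.$$

The tolerance in the last inequality is needed only for Corollary 2.2.

**Lemma 5.2.** *Let $z$ be a $(k,t)$-potential. Then $\|z\|_\infty\le Kt$. If $k=0$, then $\|z/t-h_0\|_H\le2\varepsilon$. If $k\ge1$, then*

$$\|z\|_\infty\le4t/\varepsilon,\qquad\|h_k\|_H\le C,\qquad\|z\|_H\le Ct,\qquad(\zeta,z)_H\ge t/2.$$

*Up to an error $O(\sqrt\varepsilon)$, the function $z/t$ has the following values, where all balls are enlarged.*

| Set | Value of $z/t$ |
|---|---|
| relay balls of cloud $k+1$ | in $[-0.26,-0.05]$ |
| side balls of stage $k$ in scenario $i$ | $-a_{k,i}$ |
| relay balls of clouds $l\ge k+2$ | at least $0.23$ |
| side balls of stages $l\ge1$, $l\ne k$ | in $[0.04,0.95]$ |
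| side balls of stage $0$ | $-1$ |
| points outside $E$ at distance at least $3\delta_k$ from $X_k$ | at least $0.05$ |

*On each ball in the first two rows, the oscillation of $z$ is $O(\varepsilon t)$.*

*Proof.* For $h\in C_c^\infty(\Omega)$, we have $R_sh-h=sR_s\Delta h$. If $k=0$, condition (5.2) shows that $z/t$ is within $2\varepsilon$ of $h_0$ in both norms. The assertions then follow from the definition of $h_0$.

Let $k\ge1$. The norm bounds follow from $0\le\mathcal P\nu_{k,i}\le1$ and $\|\mathcal P\nu_{k,i}\|_H^2\le8\pi\varepsilon^2$.

Take $x\in Q$ with $V_k(x)\le2$. On $B(x,\delta_k/8)$ we have $V_k\le3$, and the distance to $\operatorname{supp}\nu_{k,i}$ is at least $\delta_k/4$. Furthermore, $\mathcal P\nu-R_s\mathcal P\nu=sR_s\nu$, and the kernel of $sR_s$ lies between $0$ and

$$\frac{\exp(-|x-x'|/\sqrt s)}{4\pi|x-x'|}.$$

By (5.2), the exponential factor is at most $\exp(-1/(4\varepsilon))$ at these distances. Thus

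$$z/t=b+\varepsilon^{-1}\mathcal P(\nu_{k,1}-2\nu_{k,2})+O(\varepsilon)\quad\text{on }B(x,\delta_k/8).$$

The middle term is harmonic and bounded by $C$ on this ball. Its oscillation on $B(x,2\varepsilon\delta_k)$ is therefore $O(\varepsilon)$. This gives the last assertion, because $b$ is constant on the balls in question.

The Green function estimate and the prescribed masses give $\varepsilon^{-1}\mathcal P\nu_{k,i}(x)=V_k(x)+O(\sqrt\varepsilon)$. Consequently,

$$z(x)/t=b(x)-V_k(x)+O(\sqrt\varepsilon).$$

On each ball in the table, $V_k$ differs by a factor $1+O(\varepsilon)$ from its value at the associated point $\xi$ or $\xi^{(i)}$. Also $V_k\le\varepsilon$ on $\operatorname{supp}\eta\cup\operatorname{supp}\zeta$, and $b\ge\theta$ outside $E$. Lemma 4.1 now gives the table. Finally, $(\zeta,z)_H=(-\Delta\zeta,z)=t(1+O(\sqrt\varepsilon))$. □

Every $(k,t)$-potential satisfies $z>-\Psi$. On $E$ and within distance $3\delta_k$ of $X_k$, this follows from the bounds on $\|z\|_\infty$. Elsewhere, $z>0$.

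Hence the active set $A_i$ lies in the enlarged balls for $i\le4$, and $f_i=\sigma_i$ there. It is empty for $i\ge5$. Let $y_i$, $\lambda_i$ and $w_i=\mathcal P\nu_i$ be the corresponding states, multipliers and capacitary potentials. Equations (1.1), (3.1) and (3.2) give

$$F(z)=-(b,z)_H+\sum_{i=1}^4\sigma_i\lambda_i(\Omega)+\frac1{2m}\sum_{i=1}^m\|y_i\|^2,\qquad g=-b-\sum_{i=1}^4\sigma_iw_i+\omega.\tag{5.3}$$

Here $g=g(-\Delta z)$ and $\omega=\frac1m\sum_i\Pi_{A_i}\mathcal Py_i$. Since $|y_i|\le2\|z\|_\infty$, the maximum principle and the energy estimate yield

$$|\omega|\le2\|z\|_\infty\mathcal P1,\qquad\|\omega\|_\infty+\|\omega\|_H\le C\|z\|_\infty.\tag{5.4}$$

### 5.2. Steps that replace the leading plane

**Lemma 5.3.** *Let $t=t_{k+1}$ and let $z$ be a $(k,t)$-potential. Then $\ell^z$ is a leading plane of stage $k+1$, and*

$$-\ell^z(z)<\gamma\big(e_k+\|z\|_H^2/t\big).$$

*Proof.* There is no contact in scenarios 3 and 4. Indeed, $z$ is positive on all side balls except those of stages $k$ and $0$. Their depths are at least $1.2a_{k,i}t$ and $1.2t$, respectively.

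In scenarios 1 and 2, we have $z>0$ on the balls of clouds $l\ge k+2$. For $1\le l\le k$, we have $\|z\|_\infty\le4t/\varepsilon<0.01t_l$, provided $2^N>400/\varepsilon$. Only cloud $k+1$ can therefore be touched.

Lemma 3.1 applies to this cloud with $\mu_B=-D_B-z(x_B)\in[0.01t,0.3t]$ and an absolute constant $C_0$. It gives $\nu_i(\hat B)=4\pi\varepsilon\delta_{k+1}(1+O(\varepsilon))$. This is within the tolerance $\sqrt\varepsilon$ of Definition 5.1, so errors do not accumulate from stage to stage.

Write $D_1=0.03t$ and $D_2=0.01t$. Summing over the balls gives

$$\int z\,d\nu_i+\lambda_i(\Omega)=4\pi\varepsilon^2(-D_i+O(\varepsilon t))\qquad(i=1,2).$$

By (5.3) and (5.4),

$$(g,z)_H-F(z)=4\pi\varepsilon t\,(0.01+O(\varepsilon))+O(\|z\|_\infty^2+\|z\|_H^2).$$

The last term and $c\|z\|_H^2$ are at most $t^2$ times a constant depending on $\varepsilon,\beta,c$. We have $t\le t_1$ and $0.04\pi>0.12$. For large $N_0$, it follows that $\varepsilon t/10\le-\ell^z(0)\le\varepsilon t$ and $\|\omega\|_\infty+\|\omega\|_H\le\varepsilon$. Thus $\ell^z$ is a leading plane with $h_{k+1}=-g$.

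In particular, $-\ell^z(z)\le C\|z\|_H+\varepsilon t$. If $k\ge1$, this is at most $Ct$, whereas $e_k\ge\varepsilon2^Nt/10$. The asserted inequality then holds for large $N$. If $k=0$, it holds for large $\beta$, because $\|z\|_H\ge(\beta-C)t$. □

**Lemma 5.4.** *Let $\ell_k,\ell_l$ be leading planes of stages $k<l$, and let $z$ be an $(l,t)$-potential. Then $\ell_k(z)<\ell_l(z)$.*

*Proof.* Lemma 5.2 gives

$$\ell_l(z)\ge-Ct-\varepsilon t_l\ge-(C+2^N)t.\tag{5.5}$$

If $k\ge1$, then $\ell_k(z)\le Ct-\varepsilon2^Nt_l/10$. Since $t\le t_l$, the first bound in (5.5) proves the claim for large $N$.

If $k=0$, then $\ell_0(z)=-(b,z)_H-\beta(\zeta,z)_H\le(C-\beta/2)t$. The second bound proves the claim for large $\beta$. □

### 5.3. Steps that double the proximity parameter

**Lemma 5.5.** *Let $t=2^jt_{k+1}$ with $1\le j\le N_k$, and let $z$ be a $(k,t)$-potential. Then $F(z)>0$. Moreover, $\ell^z(z')<\ell_l(z')$ for every leading plane $\ell_l$ of a stage $l\ge k$ and every $(l,t')$-potential $z'$.*

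*Proof.* We have $\|w_i\|_H\le\|\chi\|_H$ and $\lambda_i(\Omega)=(\chi,y_i-z)_H\le2\|\chi\|_H\|z\|_H$. Use these bounds for $i=1,2$ in (5.3). Together with (5.4), (5.5) and Lemma 5.2, they give a constant $C_1$, depending only on $\varepsilon,N,\beta,\tau_1$, such that

$$\begin{aligned}F(z)&\ge|\sigma_3|\lambda_3(\Omega)-|\sigma_4|\lambda_4(\Omega)-C_1t,\\ \ell^z(z')-\ell_l(z')&\le-|\sigma_3|\int z'\,d\nu_3+|\sigma_4|\int z'\,d\nu_4+C_1t'.\end{aligned}\tag{5.6}$$

In scenarios 3 and 4, contact is confined to the side balls of stage $k$ with index $j'\le j$. Those with $j'>j$ have depth at least $1.2a_{k,i}t$. If $k\ge1$, those of stage $0$ have depth at least $1.2t_1\ge1.2t$. On all remaining side balls, $z>0$.

On the balls with $j'\le j$, Lemma 3.1 applies with an absolute constant $C_0$ and

$$\mu_B=-D_B-z(x_B)=a_{k,i}t\,\big(1-\vartheta_i2^{j'-j}+O(\sqrt\varepsilon)\big),\qquad\vartheta_3=0.6,\quad\vartheta_4=0.9.$$

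Recall that $\delta_k\#X_k=\varepsilon$, and note that $\sum_{j'<j}W_{j'}=O(\varepsilon)W_j$. By (4.2),

$$|\sigma_3|\nu_3(\Omega)=\frac{W_j}{a_{k,3}}(1+O(\varepsilon)),\qquad|\sigma_4|\nu_4(\Omega)=\frac{2W_j}{a_{k,4}}(1+O(\varepsilon)),$$

$$|\sigma_3|\lambda_3(\Omega)-|\sigma_4|\lambda_4(\Omega)=W_jt\,(0.4-0.2+O(\sqrt\varepsilon)).$$

So $F(z)>0$ for $W>10C_1$.

Now apply the table of Lemma 5.2 to $z'$. If $l=k$ or $k=0$, the two integral terms in (5.6) add up to $W_jt'(1-2+O(\sqrt\varepsilon))$. If $l>k\ge1$, they add up to at most

$$W_jt'\Big(-\frac{0.04}{a_3}+\frac{2\cdot0.95}{a_4}+O(\sqrt\varepsilon)\Big)=W_jt'\,(-32.5+O(\sqrt\varepsilon)).$$

In both cases, $\ell^z(z')-\ell_l(z')\le(C_1-W/2)t'<0$. □

### 5.4. Nontermination and mesh dependence

*Proof of Theorem 2.1.* Part 1 is contained in Lemma 4.2. For part 2, label the iterations by $(k,j)$, where $k=0,1,\dots$ and, for each $k$, $j=N_k,\dots,1,0$. We show by induction that iteration $(k,j)$ starts in the following situation.

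- The serious iterate is $0$, and $\tau=1/t$ with $t=2^jt_{k+1}$.
- The tangents computed so far are leading planes $\ell_0,\dots,\ell_k$, and planes as in Lemma 5.5 from stages at most $k$.
- The model satisfies $\phi\ge\ell_k$.

This holds for $(0,N_0)$, since $g(0)=-h_0$.

Assume it holds for $(k,j)$, and put $z:=tR_{\alpha t}h_k$. By Lemmas 5.4 and 5.5, all other tangents are strictly below $\ell_k$ at $z$. Hence $\phi(z)=\ell_k(z)$. By (5.1) and $\phi\ge\ell_k$, the function $z$ is the potential of the trial iterate. The only convex combination of tangents that is active at $z$ is $\ell_k$, so the aggregate plane is $\ell_k$. The method does not stop, because $z\ne0$ by Lemma 5.2.

If $j\ge1$, Lemma 5.5 gives $F(z)>0$, so $\rho<0$. It also gives $\ell^z(z)<\ell_k(z)$. Thus $\phi^+\ge\ell_k$ with equality at $z$. Hence $\tilde\rho=1$, and $\tau$ is doubled. This is the situation for $(k,j-1)$.

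If $j=0$, the numerators of $\rho$ and $\tilde\rho$ are both at most $-\ell^z(z)$. Lemma 5.3 and (5.1) give $\rho<\gamma$ and $\tilde\rho<\gamma<\tilde\gamma$. The step is a null step, $\tau$ is kept, and $\phi^+\ge\ell^z=:\ell_{k+1}$. This is the situation for $(k+1,N_{k+1})$. □

*Proof of Corollary 2.2.* Over $U_h$, the subproblem for a single plane $\ell_k$ is the Galerkin approximation of $(\alpha+t^{-1}\mathcal P)v=h_k$. The formula for $\operatorname{pred}$ in (5.1) remains valid.

The possible functions $h_k$ form a bounded subset of $H$, which is relatively compact in $L^2(\Omega)$. For fixed $t$, Céa's lemma therefore gives convergence of the Galerkin solutions in $L^2(\Omega)$, uniformly in $h_k$. Their potentials converge in $H$ and in $L^\infty(\Omega)$, with the same uniformity.

The first $n$ iterations involve finitely many values of $t$. For small $h$, the corresponding discrete potentials are thus $(k,t)$-potentials, and the preceding induction applies to these iterations. □

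## 6. The deterministic obstacle problem

We place the scenarios in the octants of a cube and separate them by a strictly active set.

*Proof of Theorem 2.3.* Take the data of Theorem 2.1 with $m=8$. We first bound the normal derivatives of the states.

By the maximum principle, a potential of a measure in $Q$ with values in $[0,M]$ is at most $CM\mathcal P1$. Together with (5.3) and (5.4), this gives $|h_k|\le C_2\mathcal P1$ along the run, where $C_2$ is independent of $k$ and $\alpha$. Also, $R_s\mathcal P1\le\mathcal P1\le4\operatorname{dist}(\cdot,\partial\Omega)$.

By (3.1), all trial iterates $v$ therefore satisfy $|S_i(v)|\le C_3\operatorname{dist}(\cdot,\partial\Omega)$, with $C_3$ independent of $v$ and $\alpha$. Since $S_i(v)\in H^2(\Omega)$, its normal derivative is bounded by $C_3$.

Identify $\Omega$ with the positive octant of $\Omega'$ by translation. Let $\pi_i:O_i\to\Omega$ map the eight open octants to $\Omega$ by coordinate reflections, and let $\kappa_i=\pm1$ be their parities. Number the octants so that $\kappa_i=1$ exactly for $i\le4$.

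The odd extension $\tilde v$, given by $\kappa_i\,v\circ\pi_i$ on $O_i$, maps $L^2(\Omega)$ onto $U_{\rm ad}$. It commutes with the inverse Dirichlet Laplacian. It therefore multiplies the squares of both the $L^2$ norm and the $H^{-1}$ norm by $8$.

Let $\Sigma:=\{x\in\Omega':x_1x_2x_3=0\}$. Let $\bar y$ be the Green potential in $\Omega'$ of $2C_3+1$ times the surface measure on $\Sigma$. This function is bounded and continuous, and it is harmonic in each octant. Define

$$\psi:=\bar y\ \text{ on }\Sigma,\qquad\psi:=\bar y+\psi_i\circ\pi_i,\quad y^d:=\bar y+\kappa_i\,y_i^d\circ\pi_i\ \text{ on }O_i.$$

The obstacle is upper semicontinuous because $\psi_i\le0$.

Let $v$ be zero or one of the trial iterates, and put $y:=\bar y+\kappa_iS_i(v)\circ\pi_i$ on $O_i$. Then $y\in H_0^1(\Omega')$ and $y\ge\psi$. For $i\ge5$, the inequality is strict in $O_i$, because $|S_i(v)|=|\mathcal Pv|\le Kt_0$.

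The distribution $-\Delta y-\tilde v$ is the sum of the reflected multipliers $\lambda_1,\dots,\lambda_4$ and a measure on $\Sigma$ with density at least $1$. It is nonnegative and concentrated on $\{y=\psi\}$. Hence $y$ is the state for the control $\tilde v$.

The active set consists of $\Sigma$ and the reflected sets $A_i$. So (1.1) decouples, and its solution is $\kappa_i\,q_i\circ\pi_i$ on $O_i$. Function values, tangents restricted to $U_{\rm ad}$, and proximal terms are thus $8$ times those of the stochastic problem. The induction in Section 5.4 applies unchanged.

Finally, Lemma 3.2 and the computation in (4.3) show that every Clarke subgradient $q$ at $0$ satisfies

$$(q,-\Delta\tilde\eta)=8(1+\theta)\|\eta\|_H^2>0.$$

Since $\Delta\tilde\eta\in U_{\rm ad}$, the point $0$ is not weakly stationary. □

## 7. Convergence for stronger proximal norms

We use the following result of Christof and Wachsmuth [1, Thm. 2.12 and Lem. 3.3]. If a reflexive Banach space $Z$ is compactly embedded in $H^{-1}(\Omega)$, then for every $\bar u\in H^{-1}(\Omega)$,

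$$\sup_{D\in\partial_B^{sw}S_i(\bar u+h)}\|S_i(\bar u+h)-S_i(\bar u)-Dh\|=o(\|h\|_Z)\quad\text{as }\|h\|_Z\to0.$$

Here $\partial_B^{sw}S_i(u)$ consists of the limits, in the weak operator topology, of Gâteaux derivatives at points converging strongly to $u$. By [6, Thm. 5.7], it contains the solution operator of the Dirichlet problem on $I_i(u)$. Expanding the squares in $p$ and using (1.1), we obtain

$$p(v)-p(\bar u)-(g(v),v-\bar u)=o(\|v-\bar u\|_Z).\tag{7.1}$$

The use of aggregate planes below is standard, see [7, 8, 12].

*Proof of Theorem 2.4.* The serious iterates are bounded in $L^2(\Omega)$, since $J$ decreases and $p\ge0$. The trial iterates are bounded as well, since $\phi\ge\ell^u$ and $\Phi(v)\le J(u)$. So all computed subgradients are bounded in $H$. In this proof, constants may depend on the run.

Let $\bar u$ be the last serious iterate or a weak accumulation point, and suppose that it is not weakly stationary. In the first case, set $u_n:=\bar u$ for all $n$. In the second, let $u_n\rightharpoonup\bar u$ be a subsequence of serious iterates. In both cases, $u_n\to\bar u$ in $Z$.

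*Step 1: there is $\delta>0$ such that $\operatorname{pred}\ge\delta/\tau$ in all inner iterations at $u_n$, for all large $n$.*

Write the aggregate plane at a serious iterate $u$ as

$$\ell^*=\sum_a\vartheta_a\ell^{v_a}=p(u)-e+(g^*,\cdot-u),$$

with convex weights $\vartheta_a$. The optimality condition of the subproblem reads

$$(g^*+\alpha v,x-v)+\tau(v-u,x-v)_Z\ge0\quad\text{for all }x\in U_{\rm ad}.\tag{7.2}$$

From (2.1), and from (7.2) with $x=u$, we get

$$e\ge c\sum_a\vartheta_a\|v_a-u\|_Z^2,\qquad\operatorname{pred}\ge e+\tau\|v-u\|_Z^2.\tag{7.3}$$

If the claim fails, there is a sequence of iterations with $u\rightharpoonup\bar u$ and $\tau\operatorname{pred}\to0$. Since $\tau\ge\tau_{\min}$, we have $e\to0$, $\tau\|v-u\|_Z\to0$ and $v\rightharpoonup\bar u$ in $L^2(\Omega)$. Along a subsequence, $g^*\rightharpoonup q$ in $H$.

By (7.3), the total weight of the points $v_a$ outside any fixed $Z$-neighborhood of $\bar u$ tends to zero. The support function of $G(\cdot)$ in a fixed direction is upper semicontinuous [3, Prop. 2.1.1 and 2.1.2], and $G(\bar u)$ is closed and convex. Hence $q\in G(\bar u)$.

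Passing to the limit in (7.2), using weak lower semicontinuity of the norm, gives $(q+\alpha\bar u,x-\bar u)\ge0$ for all $x\in U_{\rm ad}$. This is a contradiction.

*Step 2: $\tau$ is uniformly bounded in these inner loops.*

Put $r:=\|v-u\|_Z$. At a null step,

$$(1-\gamma)\operatorname{pred}\le p(v)-\phi(v)\le p(v)-\ell^u(v)\le Cr.$$

So $r\le C/\tau$, by (7.3). If $\tau$ is doubled, then $\phi^+\ge\ell^v$ implies

$$(\tilde\gamma-\gamma)\operatorname{pred}\le p(v)-\ell^v(v)=\big[p(v)-p(u)-(g(v),v-u)\big]_++cr^2.$$

By (7.1) and Step 1, there is a nondecreasing function $\varpi$ with $\varpi(s)=o(s)$ as $s\to0$ such that every doubling at $u_n$ satisfies

$$\frac{(\tilde\gamma-\gamma)\delta}\tau\le\varpi\Big(\frac C\tau+\|u_n-\bar u\|_Z\Big)+C\|u_n-\bar u\|_Z+\frac C{\tau^2}.$$

Fix $\bar\tau>T$ sufficiently large. For all large $n$, this inequality fails throughout $[\bar\tau,2\bar\tau]$. Each inner loop starts with $\tau\le T$, and a doubling cannot jump over this interval. Hence $\tau\le2\bar\tau$ and $\operatorname{pred}\ge\delta':=\delta/(2\bar\tau)$.

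*Step 3: conclusion.*

If there are infinitely many serious iterates, infinitely many serious steps decrease $J$ by at least $\gamma\delta'$. This contradicts $J\ge0$. The method cannot stop at $\bar u$ either, since $v=u$ implies $\operatorname{pred}=0$.

It remains to exclude an infinite inner loop at $\bar u$. In such a loop, $\tau$ is eventually constant. Let $\Theta_k$ be the objective of the $k$th subproblem and $v_k$ its minimizer. Since $\phi^+\ge\ell^*$, strong convexity gives, for large $k$,

$$J(\bar u)\ge\Theta_{k+1}(v_{k+1})\ge\Theta_k(v_k)+\tfrac\alpha2\|v_{k+1}-v_k\|^2.$$

So the optimal values converge and $\|v_{k+1}-v_k\|\to0$. The functions $\Theta_k$ are uniformly Lipschitz on bounded sets, whence $\Theta_{k+1}(v_k)-\Theta_k(v_k)\to0$. But $\tilde\rho<\tilde\gamma$ means that this difference exceeds $(1-\tilde\gamma)\delta'$. This contradiction completes the proof. □

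## References

[1] C. Christof, G. Wachsmuth, *Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control.* SIAM J. Control Optim. **61** (2023). Statement numbers refer to arXiv:2112.12018.

[2] D. Cioranescu, F. Murat, *A strange term coming from nowhere.* In: Topics in the mathematical modelling of composite materials, Birkhäuser (1997), 45–93.

[3] F.H. Clarke, *Optimization and nonsmooth analysis.* SIAM, 1990.

[4] M.N. Dao, J. Gwinner, D. Noll, N. Ovcharova, *Nonconvex bundle method with application to a delamination problem.* Comput. Optim. Appl. **65** (2016), 173–203.

[5] L. Hertlein, *Inexact bundle methods in Hilbert space with applications to optimal control problems governed by variational inequalities.* Dissertation, Technische Universität München, 2022.

[6] L. Hertlein, A.-T. Rauls, M. Ulbrich, S. Ulbrich, *An inexact bundle method and subgradient computations for optimal control of deterministic and stochastic obstacle problems.* In: Non-smooth and complementarity-based distributed parameter systems, Birkhäuser, 2022.

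[7] L. Hertlein, M. Ulbrich, *An inexact bundle algorithm for nonconvex nonsmooth minimization in Hilbert space.* SIAM J. Control Optim. **57** (2019), 3137–3165.

[8] K.C. Kiwiel, *Methods of descent for nondifferentiable optimization.* Springer, 1985.

[9] S. Kong, A.S. Lewis, *The cost of nonconvexity in deterministic nonsmooth optimization.* Math. Oper. Res. **49** (2024).

[10] R. Mifflin, *An algorithm for constrained optimization with semismooth functions.* Math. Oper. Res. **2** (1977), 191–207.

[11] A.S. Nemirovsky, D.B. Yudin, *Problem complexity and method efficiency in optimization.* Wiley, 1983.

[12] D. Noll, *Bundle method for non-convex minimization with inexact subgradients and function values.* In: Computational and analytical mathematics, Springer (2013), 555–592.

[13] I.P.A. Papadopoulos, M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies.* arXiv:2607.26622, 2026.

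[14] A.-T. Rauls, S. Ulbrich, *Computation of a Bouligand generalized derivative for the solution operator of the obstacle problem.* SIAM J. Control Optim. **57** (2019), 3223–3248.

[15] A.-T. Rauls, G. Wachsmuth, *Generalized derivatives for the solution operator of the obstacle problem.* Set-Valued Var. Anal. **28** (2020), 259–285.

[16] J.-F. Rodrigues, *Obstacle problems in mathematical physics.* North-Holland, 1987.
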